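\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\W}{\mathcal{W}^{\ast}}

\title{FDR-SVM Revisited: A Short Convergence Proof\\ via Two Test Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of the Federated Distributionally Robust Support Vector Machine (FDR-SVM) of Ibrahim, Rozas, Gebraeel, and Xie. Their main theorem says that a federated subgradient algorithm reaches global optimality whenever its step-sizes vanish and have infinite sum. Its proof uses four lemmas, Wasserstein strong duality, and an external convergence theorem. We give a short proof that uses none of these. We bound the worst-case risk from below by testing it on two distributions, and we finish with one scalar recursion. The proof controls every sufficiently late iterate, both in objective value and in distance to the optimal set. We also correct the program that clients use to find a worst-case distribution, and we show by a classical argument that the companion ADMM algorithm needs neither strong convexity nor a small penalty parameter.
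\end{abstract}

\section{Introduction}\label{sec:intro}
Plants that operate similar machines can diagnose faults better by training a classifier together. Their records, however, are confidential, their sensors are noisy, and some of their labels are wrong. Federated learning (FL) keeps each record with its owner \citep{mcmahan2017}. Distributionally robust optimization (DRO) deals with the errors by training against the least favorable distribution near the data \citep{kuhn2019}.

The FDR-SVM of \citet{ibrahim2025}, hereafter IRGX, combines the two by giving each client a Wasserstein ball of its own. Theorem~1 of IRGX guarantees that their subgradient method (SM) trains this model to global optimality. Most of its proof is spent on the regularity of the objective. Lipschitz continuity is obtained by comparing two worst-case distributions atom by atom, and coercivity by dualizing and reformulating the worst-case risk. The analysis of the iteration itself is left to a citation.

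That work can be avoided. The argument needs only \emph{lower} bounds on the objective, and a supremum is bounded from below by any one of its terms.

\textbf{Contributions.} We prove the convergence theorems of IRGX directly.
\begin{enumerate}
\item We prove the SM convergence theorem for every transportation norm, initial point, and admissible step-size sequence. One test distribution, the data with a little mass moved to a unit vector, shows that the objective grows linearly. The other, the worst-case distribution already held by the client, gives an affine lower bound. The complete proof occupies Appendices~\ref{pf:growth}--\ref{pf:sm}.
\item We show by an example that the client program printed in IRGX does not always return the worst-case distribution that the theorem requires. We give a corrected program and verify it without duality.
\item We prove the convergence theorem for the alternating direction method of multipliers (ADMM), Theorem~3 of IRGX, without its restrictions on the parameters. The argument here is classical, and our contribution is only to point out that it applies.
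\end{enumerate}

\section{Background and Prior Work}\label{sec:prior}
\textbf{Distributionally Robust Optimization.} For a transportation cost $d$ on a sample space $\Xi$, the type-1 Wasserstein distance is
\[
W_{d,1}(\Q,\Q')=\inf_{\pi}\int d(\xi,\xi')\,\pi(\mathrm{d}\xi,\mathrm{d}\xi'),
\]
where $\pi$ ranges over the couplings of $\Q$ and $\Q'$. \citet{esfahani2018} reduce worst-case expectations over Wasserstein balls to finite convex programs, and \citet{shafieezadeh2019} treat the SVM. Moving a small mass to a chosen point is a familiar way to bound such expectations from below \citep{kuhn2019}. We use this device in place of duality.

\textbf{Subgradient Methods.} Vanishing step-sizes with infinite sum go back to \citet{ermoliev1966} and \citet{polyak1967}. The usual textbook analysis expands a squared distance and bounds the best objective value seen so far \citep{boyd2008}. When the optimal set is bounded, the distance to it is also known to vanish \citep{shor1985,correa1993,nedic2001}. The idea is that iterates far from optimal make progress, while nearly optimal ones cannot move far. We borrow this idea and condense it into the recursion \eqref{eq:max}. For constant step-sizes, \citet{dwork2026} bound the distance to the optimal set, and \citet{beretta2026} obtain sharp last-iterate rates by a longer geometric argument.

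\textbf{Distributionally Robust Federated Learning.} \citet{bai2025} and \citet{liu2026} combine local ambiguity sets with uncertain client weights. \citet{hernandez2026} extend the model of IRGX to private multiclass classification. These works analyze other algorithms, and we know of no other proof written for the SM algorithm of IRGX.

\section{Problem Setting}\label{sec:setting}
A sample is a pair $\xi=(x,y)\in\Xi=\mathcal{X}\times\{-1,+1\}$, where $\mathcal{X}$ is $[0,1]^P$ or $\R^P$. The hinge loss of a model $w\in\R^P$ is
\[
\ell_H(w;\xi)=\max\{0,\,1-y\,w^{\top}x\}.
\]
Client $g\in\{1,\dots,G\}$ holds $N_g$ samples with empirical distribution $\Ph_{N_g}$. It uses the cost
\[
d(\xi,\xi')=\|x-x'\|+\kappa\,\mathbf{1}_{\{y\ne y'\}},
\]
where $\|\cdot\|$ is any norm and $\kappa\ge0$ may depend on the client. The clients have fixed weights $\alpha_g$ that sum to one. A client of weight zero affects neither the objective nor the global model, so we take all $\alpha_g>0$. Rounds are synchronous, and $\dist$ denotes Euclidean distance.

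\section{MoWB Ambiguity Set}\label{sec:mowb}
\subsection{The Training Problem}
\begin{definition}[MoWB Ambiguity Set, IRGX]
Let $\mathcal{A}^{(g)}$ be the set of distributions $\Q$ on $\Xi$ with $W_{d,1}(\Q,\Ph_{N_g})\le\varepsilon_g$. The Mixture of Wasserstein Balls (MoWB) is the set of all $\sum_g\alpha_g\Q_g$ with $\Q_g\in\mathcal{A}^{(g)}$.
\end{definition}
The components $\Q_g$ vary independently, so minimizing the worst-case risk over this set means solving
\begin{equation}\label{eq:problem}
\min_{w\in\R^P}\ f(w):=\sum_{g=1}^G\alpha_gf_g(w),\qquad
f_g(w):=\sup_{\Q\in\mathcal{A}^{(g)}}\E^{\Q}[\ell_H(w;\xi)].
\end{equation}
Each $f_g$ is finite, because $\E^{\Q}\|x\|\le\E^{\Ph_{N_g}}\|x\|+\varepsilon_g$ on $\mathcal{A}^{(g)}$. We write $f^\ast$ for the optimal value and $\W$ for the optimal set.

The coercivity lemma of IRGX presupposes a positive radius, and we too assume that some $\varepsilon_g>0$. Appendix~\ref{app:variants} covers the remaining case, which is the ordinary SVM.

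\subsection{Growth of the Worst-Case Risk}
Our first test distribution is the empirical distribution with a small point mass mixed in.
\begin{proposition}[Linear Growth]\label{prop:growth}
There is $c>0$ such that $f(w)\ge c\|w\|_\infty$ for all $w$. Hence $f$ attains its minimum on every nonempty closed set, and $\W$ is nonempty and compact.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:growth}.
\end{proof}

\section{Solution Algorithms}\label{sec:algs}
Both algorithms in this section are due to IRGX.

\subsection{Subgradient-based Algorithm (SM)}
As in IRGX, the following assumption is made for this algorithm alone.
\begin{assumption}[Bounded Features]\label{as:cube}
$\mathcal{X}=[0,1]^P$.
\end{assumption}
In each round, every client finds a worst-case distribution for the current model and averages hinge-loss subgradients under it. The weights $\theta_i$ in Algorithm~\ref{alg:sm} describe exactly the choices allowed by Proposition~3 of IRGX.

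\begin{algorithm}[ht]
\caption{SM Algorithm}\label{alg:sm}
\textbf{Input:} $w^{(0)}$ and step-sizes $\gamma(t)\ge0$
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\FOR{each client $g$}
\STATE Find a finitely supported $\Q_g^\ast=\sum_ip_i\delta_{(x_i,y_i)}\in\mathcal{A}^{(g)}$ that attains $f_g(w^{(t)})$
\STATE Choose any $\theta_i\in[0,1]$ with $\theta_i\,(1-y_i\,x_i^{\top}w^{(t)})=\ell_H(w^{(t)};(x_i,y_i))$
\STATE Send $v_g=-\sum_ip_i\theta_iy_ix_i$
\ENDFOR
\STATE \textbf{Server:} set $v^{(t)}=\sum_g\alpha_gv_g$ and broadcast $w^{(t+1)}=w^{(t)}-\gamma(t)v^{(t)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[The Client Program]\label{rem:program}
IRGX define $\Q_g^\ast$ as a worst-case distribution, and their analysis relies on this property. Their program (7), as printed, does not always produce one, and the theorem is false if that program is used literally. Appendix~\ref{app:program} gives a counterexample and a corrected program. The convergence proof does not depend on how $\Q_g^\ast$ is computed.
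\end{remark}

Our second test distribution is $\Q_g^\ast$ itself, held fixed while the model varies. This is the elementary half of the rule for differentiating a maximum \citep{danskin1967}, which also underlies Proposition~3 of IRGX.

\begin{proposition}[Affine Lower Bound]\label{prop:affine}
Under Assumption~\ref{as:cube}, every round of Algorithm~\ref{alg:sm} satisfies
\[
\|v^{(t)}\|_2\le\sqrt P\qquad\text{and}\qquad
f(u)\ge f(w^{(t)})+(u-w^{(t)})^{\top}v^{(t)}\quad\text{for all }u\in\R^P.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:affine}.
\end{proof}

\textbf{Convergence.} IRGX assert convergence to an optimal solution up to any tolerance $\epsilon_1>0$. The tolerance can be measured in objective value or in distance, and we prove both.

\begin{theorem}[SM Convergence; Theorem 1 of IRGX]\label{thm:sm}
Let Assumption~\ref{as:cube} hold, and let $\gamma(t)\to0$ and $\sum_t\gamma(t)=\infty$. Then every run of Algorithm~\ref{alg:sm} satisfies
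\[
\dist(w^{(t)},\W)\to0\qquad\text{and}\qquad f(w^{(t)})\to f^\ast.
\]
That is, for each $\epsilon_1>0$, every sufficiently late iterate is within $\epsilon_1$ of an optimal solution of \eqref{eq:problem} and has objective value at most $f^\ast+\epsilon_1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:sm}.
\end{proof}

\textbf{Comparison with Existing Proofs.} Table~\ref{tab:compare} shows what replaces each part of the original argument. One could instead cite the classical theorem for bounded optimal sets from Section~\ref{sec:prior}. That route still needs Propositions~\ref{prop:growth} and~\ref{prop:affine} to check the hypotheses, and it would save only the few lines around \eqref{eq:max}. Those lines handle boundedness of the iterates, entry into a neighborhood of $\W$, and confinement to it in a single induction.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the Two Proofs of Theorem~\ref{thm:sm}.}\label{tab:compare}
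\begin{tabular}{lll}
\toprule
Task & IRGX & This paper\\
\midrule
Subgradient inequality & Lemma 2 and subdifferential calculus & Test on $\Q_g^\ast$\\
Bounded steps & Lemmas 1 and 3 (Lipschitz estimate) & $v^{(t)}$ averages bounded vectors\\
Bounded optimal set & Lemma 4 (strong duality) & Test on a point-mass mixture\\
Convergence & Cited & Recursion \eqref{eq:max}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The shorter proof also avoids two gaps. Lemma~3 of IRGX exchanges one worst-case distribution for another inside termwise absolute values, although optimality compares only total risks. Their Lemma~4 uses a formula in which a continuous function has supremum $+\infty$ over $\mathcal{X}$, which is possible on $\R^P$ but not on the cube. The conclusions of both lemmas are true, by Propositions~\ref{prop:affine} and~\ref{prop:growth} respectively.
\end{remark}

\subsection{ADMM-based Algorithm (ADMM)}
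Let $F_g(w)=f_g(w)+\tau_g\|w\|_2^2$ with $\tau_g\ge0$, and let $F=\sum_g\alpha_gF_g$. Algorithm~\ref{alg:admm} is the ADMM algorithm of IRGX when all $\tau_g=0$, and their strongly convex variant ADMM-SC when all $\tau_g>0$. Their program (9) is a finite reformulation of the client step for $\mathcal{X}=\R^P$.

\begin{algorithm}[ht]
\caption{ADMM/ADMM-SC Algorithm}\label{alg:admm}
\textbf{Input:} $w^{(0)}$, multipliers $\mu_g^{(0)}$, and $\rho>0$
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE \textbf{Clients:} $w_g^{(t+1)}=\argmin_u\ F_g(u)+\frac{\rho}{2}\|u-w^{(t)}+\mu_g^{(t)}\|_2^2$
\STATE \textbf{Server:} $w^{(t+1)}=\sum_g\alpha_g\,(w_g^{(t+1)}+\mu_g^{(t)})$
\STATE \textbf{Clients:} $\mu_g^{(t+1)}=\mu_g^{(t)}+w_g^{(t+1)}-w^{(t+1)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Convergence.} IRGX treat each client as a separate block and apply the multi-block theory of \citet{lin2015}. This requires $\tau_g>0$ and an upper bound on $\rho$. However, the client updates do not interact, so together they form one block. The method is therefore two-block consensus ADMM \citep{eckstein1992,boyd2011}, and the next theorem is an instance of known theory. We include a direct proof, which follows the orthogonality argument of \citet{spingarn1985} and \citet{rockafellar1991}.

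\begin{theorem}[ADMM Convergence; contains Theorem 3 of IRGX]\label{thm:admm}
For all $\rho>0$, all $\tau_g\ge0$, and every initialization, the global and local models of Algorithm~\ref{alg:admm} converge to a common minimizer of $F$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:admm}.
\end{proof}

\section{Conclusions}
Convergence of the SM algorithm follows from two lower bounds on the worst-case risk and one recursion. The only property of the Wasserstein ball that the proof uses is that it contains small point-mass perturbations of its center. The same proof therefore applies to any ambiguity set on the cube with this property for which clients can carry out Algorithm~\ref{alg:sm}. For ADMM, the extra regularization of ADMM-SC is not needed for convergence. We have not revisited the time complexity bounds or the statistical guarantee of IRGX.

\appendix
\section{Proofs and Supplementary Theoretical Results}
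\subsection{Proofs of Theoretical Results}

\subsubsection{Proof of Proposition \ref{prop:growth}}\label{pf:growth}
\begin{proof}
Fix $g$ with $\varepsilon_g>0$. Let $\zeta$ be one of the $2P$ points $(e_p,\pm1)\in\Xi$, where $e_p$ is a standard unit vector. Moving a fraction $\eta$ of every sample to $\zeta$ costs $\eta\,\E^{\Ph_{N_g}}[d(\xi,\zeta)]$. So for one small $\eta\in(0,1]$, all $2P$ distributions $(1-\eta)\Ph_{N_g}+\eta\delta_\zeta$ lie in $\mathcal{A}^{(g)}$. Since $\ell_H\ge0$,
\[
f(w)\ \ge\ \alpha_g\eta\max_\zeta\ell_H(w;\zeta)\ =\ \alpha_g\eta\,(1+\|w\|_\infty).
\]
Each local risk is a supremum of continuous functions, so $f$ is lower semicontinuous. Its sublevel sets are thus closed and bounded, which gives the remaining claims.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:affine}}\label{pf:affine}
\begin{proof}
The vector $v^{(t)}$ is a convex combination of vectors $-\theta_iy_ix_i$, each of length at most $\sqrt P$. Since $\Q_g^\ast\in\mathcal{A}^{(g)}$ and $\max\{0,a\}\ge\theta a$ for $\theta\in[0,1]$,
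\[
f_g(u)\ \ge\ \sum_ip_i\theta_i\,(1-y_i\,x_i^{\top}u)\ =\ f_g(w^{(t)})+(u-w^{(t)})^{\top}v_g .
\]
The equality holds because the sum is affine in $u$, has gradient $v_g$, and equals $f_g(w^{(t)})$ at $u=w^{(t)}$. Multiply by $\alpha_g$ and sum over $g$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:sm}}\label{pf:sm}
\begin{proof}
For every $u$, expanding the square and using Proposition~\ref{prop:affine} gives
\begin{equation}\label{eq:step}
\|w^{(t+1)}-u\|_2^2\le\|w^{(t)}-u\|_2^2-2\gamma(t)\big(f(w^{(t)})-f(u)\big)+P\gamma(t)^2 .
\end{equation}
Let $D_t=\dist(w^{(t)},\W)^2$ and fix $r>0$. By Proposition~\ref{prop:growth},
\[
m:=\min\{f(w)-f^\ast:\ \dist(w,\W)^2\ge r\}>0 .
\]
Choose $s$ so that $P\gamma(t)\le m$ and $P\gamma(t)^2\le r$ for all $t\ge s$. For such $t$, apply \eqref{eq:step} with $u$ a point of $\W$ nearest to $w^{(t)}$. It gives $D_{t+1}\le D_t-m\gamma(t)$ if $D_t\ge r$, and $D_{t+1}\le2r$ otherwise. In both cases,
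\begin{equation}\label{eq:max}
D_{t+1}\le\max\{2r,\ D_t-m\gamma(t)\}.
\end{equation}
By induction, $D_T\le\max\{2r,\ D_s-m\sum_{t=s}^{T-1}\gamma(t)\}$ for all $T\ge s$. The sum diverges, so $D_T\le2r$ for all large $T$. As $r$ was arbitrary, $D_t\to0$. Finally, Proposition~\ref{prop:affine} at the same nearest point gives $0\le f(w^{(t)})-f^\ast\le\sqrt{PD_t}\to0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:admm}}\label{pf:admm}
We use two facts about finite convex functions on $\R^P$. They are continuous, and the subdifferential of their sum is the sum of their subdifferentials \citep[Corollary 10.1.1 and Theorem 23.8]{rockafellar1970}. These apply to the $F_g$, since $f_g$ is a finite-valued supremum of convex functions.

\begin{proof}
Give the states $z=(w,\mu_1,\dots,\mu_G)$ the inner product with norm $|z|^2=\|w\|_2^2+\sum_g\alpha_g\|\mu_g\|_2^2$. Call $z$ \emph{stationary} if $\sum_g\alpha_g\mu_g=0$ and $-\rho\mu_g\in\partial F_g(w)$ for all $g$. By the sum rule, $w$ minimizes $F$ exactly when it is part of a stationary state. Since $F\ge f$ is continuous, Proposition~\ref{prop:growth} shows that it has a minimizer. Let $z^\ast$ be any stationary state.

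After the first round, the updates ensure $\sum_g\alpha_g\mu_g^{(t)}=0$. Consider a later round $z\mapsto z'$ with local models $u_g$. The multiplier update and the optimality of $u_g$ give
\begin{equation}\label{eq:admm}
u_g=w'+\mu_g'-\mu_g,\qquad \rho\,(w-w'-\mu_g')\in\partial F_g(u_g).
\end{equation}
Add the subgradient inequalities of $F_g$ at $u_g$ and at $w^\ast$, and average over $g$:
\[
0\le\sum_g\alpha_g\big[(w'-w^\ast)-(\mu_g-\mu_g')\big]^{\top}\big[(w-w')-(\mu_g'-\mu_g^\ast)\big]
=\langle z'-z^\ast,\,z-z'\rangle .
\]
The cross terms vanish because $\mu$, $\mu'$, and $\mu^\ast$ have weighted mean zero. Therefore
\begin{equation}\label{eq:fejer}
|z'-z^\ast|^2+|z-z'|^2\le|z-z^\ast|^2 .
\end{equation}
So the states are bounded and their successive differences tend to zero. Let $\bar z$ be a cluster point. By continuity of $F_g$, the subgradient inequality in \eqref{eq:admm} passes to the limit and shows that $\bar z$ is stationary. Taking $z^\ast=\bar z$ in \eqref{eq:fejer}, we see that $|z^{(t)}-\bar z|$ is nonincreasing for $t\ge1$. It vanishes along a subsequence, so $z^{(t)}\to\bar z$. By \eqref{eq:admm}, the local models also tend to $\bar w$.
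\end{proof}

\subsection{Supplementary Theoretical Results}
\subsubsection{Computing a Worst-Case Distribution}\label{app:program}
We drop the client index and write $\widehat\xi_n=(\widehat x_n,\widehat y_n)$, $n=1,\dots,N$, for the local samples. The following program uses the mass and displacement variables of \citet{esfahani2018} and \citet{shafieezadeh2019}:
\begin{equation}\label{eq:client}
\begin{aligned}
\max_{\beta,q}\quad&\frac1N\sum_{n=1}^N\sum_{\sigma=\pm}\Big[\beta_n^\sigma-\sigma\,\widehat y_n\,w^{\top}(\beta_n^\sigma\widehat x_n-q_n^\sigma)\Big]\\
\text{s.t.}\quad&\sum_{n=1}^N\big(\|q_n^+\|+\|q_n^-\|+\kappa\beta_n^-\big)\le N\varepsilon,\\
&\beta_n^\sigma\ge0,\qquad\beta_n^++\beta_n^-\le1,\qquad\beta_n^\sigma\widehat x_n-q_n^\sigma\in[0,\beta_n^\sigma]^P\qquad\text{for all }n,\sigma.
\end{aligned}
\end{equation}
Program (7) of IRGX differs in three ways. It imposes $\beta_n^++\beta_n^-=1$, omits the resulting constant from the objective, and has the opposite sign on the $q$ terms of the objective.

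\begin{proposition}[Worst-Case Distribution]\label{prop:client}
Under Assumption~\ref{as:cube}, program \eqref{eq:client} has a maximizer, and every maximizer yields a worst-case distribution
\[
\Q^\ast=\frac1N\sum_{n=1}^N\Big[(1-\beta_n^+-\beta_n^-)\,\delta_{\widehat\xi_n}
+\sum_{\sigma:\,\beta_n^\sigma>0}\beta_n^\sigma\,\delta_{(\widehat x_n-q_n^\sigma/\beta_n^\sigma,\ \sigma\widehat y_n)}\Big].
\]
\end{proposition}
\begin{proof}
The feasible set is compact and contains zero, so the optimal value $H$ is attained. The constraints place $\Q^\ast$ in the ball. Since $\ell_H\ge0$ and $\ell_H\ge1-y\,w^{\top}x$, the risk of $\Q^\ast$ is at least $H$.

Conversely, let $\Q$ lie in the ball. A continuous cost on a compact space admits an optimal coupling \citep[Theorem 4.1]{villani2009}. Hence $\Q=\frac1N\sum_n\Q_n$ for distributions $\Q_n$ with $\sum_n\E^{\Q_n}[d(\xi,\widehat\xi_n)]\le N\varepsilon$. Set
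\[
E_n^\sigma=\{(x,y):y=\sigma\widehat y_n,\ y\,w^{\top}x<1\},\qquad
\beta_n^\sigma=\Q_n(E_n^\sigma),\qquad
q_n^\sigma=\int_{E_n^\sigma}(\widehat x_n-x)\,\mathrm{d}\Q_n .
\]
The sets $E_n^+$ and $E_n^-$ are disjoint, and $\beta_n^\sigma\widehat x_n-q_n^\sigma=\int_{E_n^\sigma}x\,\mathrm{d}\Q_n\in[0,\beta_n^\sigma]^P$. The budget constraint follows from the triangle inequality. So this point is feasible. Its objective value is the risk of $\Q$, which is therefore at most $H$.
\end{proof}

\textbf{Why the correction is needed.} Take $G=N=P=1$, the sample $(1,+1)$, the norm $|\cdot|$, $\kappa=3$, $\varepsilon=3/4$, and $w^{(0)}=5$. The printed program amounts to maximizing $2\beta^-+q^--q^+$ subject to $0\le q^\pm\le\beta^\pm$, $\beta^++\beta^-=1$, and $q^++q^-+3\beta^-\le3/4$. Since $q^-\le\beta^-$,
\[
2\beta^-+q^--q^+\le\tfrac34(3\beta^-+q^-)\le\tfrac9{16},
\]
with equality throughout exactly when $\beta^-=q^-=3/16$ and $q^+=0$. The resulting distribution is $\frac{13}{16}\delta_{(1,+1)}+\frac3{16}\delta_{(0,-1)}$. It gives $v=0$, so the iteration stays at $5$ forever. Yet flipping the label of mass $1/4$ is feasible, so $f(5)\ge3/2>1=f(0)$. Reversing the sign of the $q$ terms alone does not help: the program then returns $\delta_{(1/4,+1)}$, and again $v=0$.

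\subsubsection{Two Variants of Theorem \ref{thm:sm}}\label{app:variants}
\textbf{A single limit.} When $\W$ has more than one point, the optimal solution near $w^{(t)}$ in Theorem~\ref{thm:sm} may depend on $t$. If also $\sum_t\gamma(t)^2<\infty$, as for the step-sizes $\gamma/t$ in the experiments of IRGX, the iterates converge to one optimal solution. Indeed, \eqref{eq:step} gives
\[
\|w^{(T)}-u\|_2^2\le\|w^{(t)}-u\|_2^2+P\sum_{k\ge t}\gamma(k)^2\qquad(u\in\W,\ T\ge t).
\]
The iterates thus have a cluster point, which lies in $\W$ by Theorem~\ref{thm:sm}. With $u$ equal to that point, the right side is arbitrarily small for suitable $t$.

\textbf{All radii zero.} In this case $f_g$ is the empirical average of the hinge loss, or of the larger of the two labels' losses if $\kappa=0$. So $f$ is a nonnegative maximum of finitely many affine functions, and it attains its minimum by linear programming. \citet{hoffman1952} shows that the distance from $w$ to a nonempty polyhedron $\{u:Au\le b\}$ is at most a constant times the largest constraint violation at $w$. Applied to $\W=\{f\le f^\ast\}$, this gives $\dist(w,\W)\le C\,(f(w)-f^\ast)$ for some $C>0$. The proof of Theorem~\ref{thm:sm} then holds with $m=\sqrt r/C$. Theorem~\ref{thm:admm} also holds, because $F$ either equals $f$ or is coercive, and so has a minimizer.

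\end{document}
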